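\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newcommand{\NP}{$\mathsf{NP}$-hard}

\title{A Short Proof of When Edge-Based Districting Becomes \NP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the complexity classification of edge-based
districting on connected graphs, due to Jost, Escobedo and Kirchheim. Their 32
subproblems obey one rule. A subproblem is \NP\ if it combines center selection
with compactness, or if it combines balance and integrity with contiguity or
weights. Otherwise it is solvable in polynomial time. The proof consists of two
algorithms and two hardness reductions, and it needs no reductions between
subproblems. It covers additive and multiplicative balance tolerances, given as
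part of the input, and the node-based analog in which districts are connected
through disjoint sets of edges.
\end{abstract}

\section{Introduction}

\textit{Districting} is the task of dividing the basic units of a region, such
as the streets of a road network, among a given number of districts. A plan is
usually judged by three criteria: \textit{balance} (the districts carry similar
workloads), \textit{contiguity} (each district is connected), and
\textit{compactness} (the units lie close to the centers of their districts).

Meeting all of them is \NP, so a planner needs to know which ones can be afforded
together. Jost, Escobedo \& Kirchheim~\cite{JEK} settle this question for a model
with six optional criteria, classifying 32 combinations as polynomial or \NP.
Their proof has nine theorems. Six treat particular subproblems, and three carry
results from one subproblem to another.

We prove the same classification with four short, independent arguments, each of
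which settles a whole block of subproblems. On the tractable side the centers can
always be fixed. A shortest-path forest then solves the cases without balance,
and one linear program solves the cases with balance. On the intractable side we
keep the graphs used in~\cite{JEK} but compare different things: a yes-instance
gives a plan that meets \emph{all} constraints, while a plan that meets only the
\emph{few} requirements responsible for hardness already certifies a
yes-instance. Every subproblem in between is therefore hard by the same reduction.

Section~\ref{sec:related} credits earlier work and compares the two proofs.
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:class} contains the
entire proof of the classification. Section~\ref{sec:tol} adds an independent
result on fixed balance tolerances, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

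Kalcsics \& R\'ios-Mercado~\cite{KR} survey districting models. The model
of~\cite{JEK} adapts one by Kassem \& Escobedo~\cite{KE}. We know of no proof of
the full classification other than the one in~\cite{JEK}.

\subsection{Origins of the Ingredients}

The tools used here are classical. Shortest-path forests with several roots
underlie the graph Voronoi diagrams of Mehlhorn~\cite{Meh} and Erwig~\cite{Erw}.
Brieden et al.~\cite{BGK} use such diagrams to obtain connected node-based
districts. Allocating units to fixed centers by a transportation problem goes
back to Hess et al.~\cite{Hess}. The integrality of that problem is well
known~\cite{HK}; we include a proof by the standard counting argument for
vertices of polytopes (see Lau et al.~\cite{LRS}).

The reductions from \textsc{Vertex Cover}, \textsc{Dominating Set} and
\textsc{3-Partition} in Section~\ref{sec:hard} are adapted from~\cite{JEK}.
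Earlier, Kariv \& Hakimi~\cite{KH} derived the hardness of the $p$-median problem
from domination, and Wu et al.~\cite{Wu} showed that splitting the edges of a
tree evenly into subtrees is \NP.

\subsection{A Comparison with the Original Proof}

The present proof removes the following steps of~\cite{JEK}.
\begin{itemize}
\item The three reductions between subproblems \cite[Theorems 7--9]{JEK} are not
needed. Neither are the two arguments that modify an optimal plan, one to fill
empty districts \cite[Theorem 7]{JEK} and one to make the plan integral
\cite[Theorem 5]{JEK}.
\item Contiguity of the nearest-center allocation is proved in
\cite[Theorem 2]{JEK} by a consistent tie-breaking rule and a contradiction. Kassem
et al.~\cite[Theorem 3.4]{KJE} take the same route to a stronger shortest-path
property. Here contiguity holds by construction and ties are arbitrary. The
construction also covers \cite[Theorem 4]{JEK}.
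\item The linearization with additional variables \cite[Theorem 1]{JEK} and the
iterative rounding along cycles and paths \cite[Theorem 3]{JEK} are replaced by
one linear program in the original variables, whose optimal vertices need no
rounding.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Parameters and Variables}

An instance has a connected graph $G=(V,E)$, positive rational edge weights $b_e$,
and a number of districts $p\le |E|$. Connectedness is implicit in~\cite{JEK},
where all distances are finite. Let $d(u,v)$ be the shortest-path distance with
respect to $b$. The distance from a node $c$ to an edge $uv$ is
\[
d(c,uv)=\min\{d(c,u),d(c,v)\}+\alpha\, b_{uv},
\]
for a fixed $\alpha\in[0,1]$. A \emph{plan} consists of centers
$c_1,\dots,c_p\in V$, which may coincide, and an allocation $x$ with
\begin{equation}
x_{ie}\ge 0,\qquad \sum_{i=1}^p x_{ie}=1\qquad\text{for all } e\in E.
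\tag{S}\label{S}
\end{equation}
Its \emph{cost} is $\sum_{i,e}d(c_i,e)\,x_{ie}$. By~\eqref{S}, the terms with
$\alpha$ add the same constant $\alpha\sum_e b_e$ to the cost of every plan.
Hence we take $\alpha=0$.

\subsection{Design Criteria and Subproblems}

For $X\subseteq\{B,C,I,N,O,W\}$, the subproblem $\theta_X$ is defined by the
criteria in $X$.
\begin{itemize}
\item[(B)] \emph{Balance.} Each district $i$ satisfies
$\Phi_l\le\sum_e b_e x_{ie}\le\Phi_u$.
\item[(C)] \emph{Contiguity.} The edges of each nonempty district form a connected
subgraph containing its center.
\item[(I)] \emph{Integrity.} Every $x_{ie}$ is $0$ or $1$.
\item[(N)] \emph{Node center selection.} The centers are to be chosen. Without
$N$, they are given.
\item[(O)] \emph{Compactness.} The cost is to be minimized. Without $O$, any
feasible plan will do.
\item[(W)] \emph{Weights.} The weights are arbitrary. Without $W$, they all
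equal~$1$.
\end{itemize}
Solving $\theta_X$ means finding such a plan or reporting that none exists. As
in~\cite{JEK}, contiguity is considered only for integral allocations. We call
$X$ \emph{admissible} if $C\in X$ implies $I\in X$. For integral $x$, the cut
inequalities of~\cite{JEK} say that no component of a district avoids its center,
which is condition~(C).

The rational bounds in~(B) are part of the input and satisfy
$\Phi_l\le\bar b\le\Phi_u$, where $\bar b=\sum_e b_e/p$. They may be given
directly or through a tolerance $\tau$. An \emph{additive} tolerance $\tau\ge0$
gives the bounds $(1-\tau)\bar b$ and $(1+\tau)\bar b$. A \emph{multiplicative}
tolerance $\tau\in(0,1]$ gives $\tau\bar b$ and $\bar b/\tau$.

\subsection{Node-Based Districting}

In the node-based analog, the allocated units are the nodes and $p\le|V|$. The
nodes carry positive weights, all equal to $1$ without $W$, and allocating $v$ to
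district $i$ costs $d(c_i,v)$. Contiguity is the notion adopted in
\cite[Section 2.2, Variant 3]{JEK}: there are pairwise disjoint edge sets
$F_1,\dots,F_p$ such that every node of district $i$ is joined to $c_i$ by a path
in $F_i$. We give the changes for this setting after each of the four arguments.

\subsection{Standard Results}

Apart from Dijkstra's algorithm, we use only the following facts. As usual for
optimization problems, hardness refers to polynomial-time Turing reductions.
\begin{itemize}
\item Given a rational linear program with a bounded feasible region, one can find
an optimal vertex or detect infeasibility in polynomial time~\cite{GLS}.
\item It is \NP\ to decide whether a graph has at most $k$ nodes that meet every
edge (\textsc{Vertex Cover}), and whether it has at most $k$ nodes that include a
neighbor of every other node (\textsc{Dominating Set}) \cite[GT1, GT2]{GJ}. Both
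problems stay hard on connected graphs, since a minimum can be computed component
by component.
\item Given integers $s_1,\dots,s_{3p}$ with $T/4<s_j<T/2$ and sum $pT$, it is
\NP\ to decide whether they split into $p$ groups of sum $T$, even if all numbers
are written in unary (\textsc{3-Partition}) \cite[SP15]{GJ}.
\end{itemize}

\section{Subproblem Complexity Classification}\label{sec:class}

\begin{theo}\label{thm:main}
Let $X$ be admissible. On connected graphs with rational data, $\theta_X$ is \NP\
if $X$ contains one of
\[
\{N,O\},\qquad \{B,C,I\},\qquad \{B,I,W\},
\]
and it is solvable in polynomial time otherwise. This holds for each of the three
ways of giving the balance bounds in the input, and also for the node-based
analog.
\end{theo}

The 32 subproblems of \cite[Table 3]{JEK} are those whose set $X$ is admissible
and contains $C$ or $O$. They are listed in Table~\ref{tab}. The other 16
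admissible sets require no extra work.

\begin{table}[ht]
\centering
\caption{The classification of~\cite{JEK}. P means polynomial time and H means
\NP. Each entry follows from the single theorem shown in brackets.}\label{tab}
\smallskip
\begin{tabular}{c|cccc}
\toprule
 & $O$ & $IO$ & $CI$ & $CIO$\\
\midrule
--    & P [\ref{thm:forest}] & P [\ref{thm:forest}] & P [\ref{thm:forest}] & P [\ref{thm:forest}]\\
$W$   & P [\ref{thm:forest}] & P [\ref{thm:forest}] & P [\ref{thm:forest}] & P [\ref{thm:forest}]\\
$B$   & P [\ref{thm:lp}]     & P [\ref{thm:lp}]     & H [\ref{thm:arms}]   & H [\ref{thm:arms}]\\
$BW$  & P [\ref{thm:lp}]     & H [\ref{thm:arms}]   & H [\ref{thm:arms}]   & H [\ref{thm:arms}]\\
$N$   & H [\ref{thm:cover}]  & H [\ref{thm:cover}]  & P [\ref{thm:forest}] & H [\ref{thm:cover}]\\
$NW$  & H [\ref{thm:cover}]  & H [\ref{thm:cover}]  & P [\ref{thm:forest}] & H [\ref{thm:cover}]\\
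$BN$  & H [\ref{thm:cover}]  & H [\ref{thm:cover}]  & H [\ref{thm:arms}]   & H [\ref{thm:cover}]\\
$BNW$ & H [\ref{thm:cover}]  & H [\ref{thm:cover}]  & H [\ref{thm:arms}]   & H [\ref{thm:cover}]\\
\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{thm:main} follows from the four theorems below. The hard cases are
Theorems~\ref{thm:cover} and~\ref{thm:arms}. Suppose that $X$ contains none of the
three sets. If $B\notin X$, Theorem~\ref{thm:forest} applies. If $B\in X$, then
$\{I,W\}\not\subseteq X$, and $C\notin X$ by admissibility, so
Theorem~\ref{thm:lp} applies.

\subsection{Subproblems Solvable in Polynomial Time}

\begin{theo}\label{thm:forest}
If $X$ is admissible, $B\notin X$ and $\{N,O\}\not\subseteq X$, then $\theta_X$ is
solvable in polynomial time.
\end{theo}

\begin{proof}
For any given centers we find a cheapest allocation that is also integral and
contiguous. This suffices: if $N\in X$, the cost is irrelevant and arbitrary
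centers can be used.

Let $D(v)=\min_i d(c_i,v)$. Dijkstra's algorithm, started from all centers at
once, gives a spanning forest with one tree rooted at each center node, in which
every node $v$ is at distance $D(v)$ from its root. Associate each tree with one
district centered at its root, and leave any other districts empty. For each edge,
pick an endpoint of least $D$-value and allocate the edge to the district of that
endpoint's tree.

An edge $uv$ then costs $\min\{D(u),D(v)\}=\min_i d(c_i,uv)$, which no allocation,
integral or fractional, can improve. A tree edge has both endpoints in its tree,
so it goes to that tree's district. Each nonempty district thus consists of its
tree and some edges touching the tree, and is contiguous.
\end{proof}

For node-based districting, allocate every node to the district of its tree, and
let $F_i$ be the edge set of that tree.

\begin{theo}\label{thm:lp}
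If $B\in X$, $C\notin X$, and $X$ contains neither $\{N,O\}$ nor $\{I,W\}$, then
$\theta_X$ is solvable in polynomial time.
\end{theo}

\begin{proof}
If $N\in X$, then $C,O\notin X$ and the centers play no role. So we may assume that
they are fixed. Minimizing the cost subject to~\eqref{S} and~(B) is then a linear
program, which settles the case $I\notin X$.

If $I\in X$, all weights are $1$, so we may replace the bounds by
$\lceil\Phi_l\rceil$ and $\lfloor\Phi_u\rfloor$. The feasible region now consists
of the nonnegative matrices $(x_{ie})$ whose columns sum to $1$ and whose row sums
lie between two integers. It remains to show that its vertices are integral.

Let a feasible $x$ have $f>0$ fractional entries. Call a row or column
\emph{tight} if it has a fractional entry and an integer sum. It then has at least
two fractional entries, so at most $f/2$ rows and at most $f/2$ columns are tight.
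We seek a matrix $z$, supported on the fractional entries, that sums to zero on
every tight row and column. These are at most $f$ homogeneous equations in $f$
unknowns. If there are exactly $f$, they are dependent, because the row equations
and the column equations both add up to $\sum_{i,e}z_{ie}=0$. So there is a
solution $z\ne0$. Adding a multiple of $z$ to $x$ changes only fractional entries
and fractional row sums, none of which is at a bound. Hence $x\pm\varepsilon z$
are both feasible for small $\varepsilon>0$, and $x$ is not a vertex.
\end{proof}

For node-based districting, the proof is the same with the columns indexed by $V$.

\subsection{Subproblems That Are \NP}\label{sec:hard}

\begin{theo}\label{thm:cover}
If $X$ is admissible and contains $\{N,O\}$, then $\theta_X$ is \NP.
\end{theo}

\begin{proof}
Let $G$ be a connected graph with $m$ edges of unit weight, and let $1\le p\le m$.
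If $B\in X$, choose bounds $\Phi_l\le1$ and $\Phi_u\ge m$. The additive tolerance
$p$ and the multiplicative tolerance $1/m$ both give such bounds. We claim that a
feasible plan of cost $0$ exists exactly when $G$ has a vertex cover with at most
$p$ nodes.

In a plan of cost $0$, each edge $e$ has $x_{ie}>0$ for some $i$, and then $c_i$
is an endpoint of $e$. So the centers form a vertex cover.

Conversely, a cover with at most $p$ nodes partitions $E$ into at most $p$ nonempty
stars. As $p\le m$, we can split stars until there are exactly $p$. Take these
stars, with their centers, as the districts. This plan has cost $0$ and satisfies
(B), (C) and~(I), so it is feasible whichever of them $X$ contains.
\end{proof}

For node-based districting, let $p\le n=|V|$ and use $n$ in place of $m$ in the
bounds. At least $n-p$ nodes are not centers. Each of them costs at least $1$, and
more unless it is adjacent to a center. So the centers of a plan of cost at most
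$n-p$ form a dominating set. Conversely, extend a dominating set of size at most
$p$ to exactly $p$ centers. Allocate each center to itself and every other node to
an adjacent center, putting the joining edge into the corresponding $F_i$. This
plan has cost $n-p$ and satisfies (B), (C) and~(I).

\begin{theo}\label{thm:arms}
If $X$ contains $\{B,C,I\}$ or $\{B,I,W\}$, then it is \NP\ to decide whether an
instance of $\theta_X$ has a feasible plan.
\end{theo}

\begin{proof}
Given an instance of \textsc{3-Partition} in unary, attach to a hub node one
\emph{arm} of total weight $s_j$ for each $j$. The arm is a single edge if
$W\in X$, and a path of $s_j$ unit edges otherwise. Ask for $p$ districts with
$\Phi_l=\Phi_u=T=\bar b$, which is additive tolerance $0$ and multiplicative
tolerance $1$. If $N\notin X$, put all centers at the hub.

A solution of \textsc{3-Partition} groups the arms into districts of weight $T$.
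With all centers at the hub, this plan satisfies (B), (C) and~(I).

Conversely, a feasible plan splits no arm. If $W\in X$, this is~(I). Otherwise
$C\in X$. The district holding the outermost edge of arm $j$ is then connected and
has $T>s_j$ edges, so it extends beyond the arm and must contain all of it. The
districts therefore split the numbers $s_j$ into $p$ groups of sum $T$.
\end{proof}

For node-based districting, add one district and one arm of weight $T-1$. Give the
hub weight $1$, and give every other node the weight of its edge toward the hub.
The arms, taken without the hub, and the hub itself are now items of weights
$s_1,\dots,s_{3p},T-1,1$. They split into $p+1$ groups of sum $T$ exactly when the
\textsc{3-Partition} instance is solvable, since $T-1$ must be paired with a~$1$.
Such a grouping gives a feasible plan as before, with $F_i$ consisting of the edges
of the arms in group $i$. Again no feasible plan splits an arm, which is clear if
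$W\in X$. Otherwise, the district $i$ holding the tip of an arm has $T$ nodes, one
of them outside the arm. So $F_i$ contains every edge incident to a node of the
arm. Every other district has $T\ge2$ nodes and needs an edge of its own at each of
them, so it has no node on this arm.

This completes the proof of Theorem~\ref{thm:main}.

\section{Fixing the Tolerance of the Balance Criterion}\label{sec:tol}

Theorem~\ref{thm:arms} uses perfect balance. Theorem~\ref{thm:cover}, like
\cite[Theorem 7]{JEK}, uses very loose bounds. This is enough for the
classification, but it leaves open what happens at a prescribed tolerance such as
$10\%$. Padding the graph answers this question.

\begin{theo}\label{thm:tol}
If $X$ is admissible and contains $\{B,N,O\}$, then the edge-based problem
$\theta_X$ is \NP\ for every fixed rational tolerance, additive or multiplicative,
including perfect balance.
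\end{theo}

\begin{proof}
Let $G=(V,E)$ be connected with $n$ nodes and $m$ edges, and ask for a vertex cover
of size $k$. We may assume $3\le k\le n$, so that $\ell=m+k-n-1\ge1$. For each
$e\in E$, add a node $h_e$ adjacent to all of $V$ and to $\ell$ new leaves. The new
graph has $m+m(n+\ell)=m(m+k)$ edges. Use unit weights and $p=m+k$, so that
$\bar b=m$.

In a plan of cost $0$ the centers cover all edges. For each $e$, some center is
$h_e$ or one of its leaves. So at most $k$ centers lie in $V$, and they cover $E$.

Conversely, let $U$ be a vertex cover of $G$ with exactly $k$ nodes, and choose an
endpoint $u_e\in U$ of each $e\in E$. Place one center at each node of $U$ and one
at each $h_e$. For every $e\in E$, the district at $u\in U$ takes the edge $e$ if
$u=u_e$, and the edge $uh_e$ otherwise. The district at $h_e$ takes the remaining
$n+\ell-(k-1)=m$ edges at $h_e$. Every district is a star of exactly $m$ edges
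around its center. The plan thus has cost $0$ and satisfies (C), (I) and, for every
tolerance,~(B).
\end{proof}

\section{Conclusion}\label{sec:concl}

The classification of~\cite{JEK} has two sources of hardness. Choosing centers to
minimize distance encodes a covering problem. Balancing indivisible pieces of
unequal size encodes a packing problem, whether the pieces come from weights or
from contiguity. When neither is present, a shortest-path forest or one linear
program solves the problem.

By Theorems~\ref{thm:arms} and~\ref{thm:tol}, every hard edge-based subproblem with
balance remains hard under perfect balance, and the covering cases remain hard at
every fixed tolerance. Determining the fixed tolerances at which the packing cases
stay hard is a natural next step.

\end{document}
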